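# The BFGS update can destroy the convergence of the Goldstein descent method on convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized quasi-Newton method whose search direction comes from the shortest element of the Goldstein ϵ-subdifferential in a variable metric. Its convergence is known when the matrices are bounded and uniformly positive definite. We show that this assumption cannot be dropped for the BFGS update, even for convex functions. For every radius ϵ ≤ 1/4, we construct a coercive convex function on $\mathbb R^{13}$ and a starting point from which the method never terminates and has no ϵ-stationary accumulation point. The initial matrix is the identity and the Armijo parameter is any positive number up to 1/3. The subproblems and line searches are exact, and the function is differentiable at every iterate. We also give two positive results for convex functions with a bounded level set. The same method terminates on polyhedral functions if its iterates are points of differentiability. With a different choice of one subgradient in the secant vector, it approaches ϵ-stationarity at an explicit rate on every such convex function.

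**AMS(2010):** 49J52; 90C53; 90C25.

**Keywords:** Quasi-Newton method; BFGS update; Goldstein subdifferential; Convex functions; Counterexample.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and may be nonsmooth. For smooth convex functions, Powell [14] proved that the BFGS method with Wolfe steps converges without any assumption on the matrices it generates. The method often works on nonsmooth functions too [11], but its theory there is incomplete. Guo and Lewis [10] extended Powell's theorem to functions such as the Euclidean norm. Gebken [8] proved criticality of limits under assumptions on the eigenvalues. Xie [15] studies both convergence and failure in the convex case, and proves convergence on all coercive sublinear functions.

A standard way to obtain a general guarantee is to replace the gradient by information from a whole neighborhood. Goldstein [9] used the shortest vector of the ϵ-subdifferential, and an implementable version appears in [12]. Yousefpour [16] and Akbari [1] combined this approach with Wolfe steps and the BFGS update. The direction in [1] minimizes the model

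$$\max_{\xi\in\partial_\epsilon f(x_k)}\xi^Td+\tfrac12 d^TB_kd. \tag{2}$$

The experiments in [1] show large savings from the BFGS update. The convergence proof, however, assumes that

$$mI\preceq B_k\preceq MI\quad\text{for all }k, \tag{3}$$

with $m>0$, and (3) is not established for the BFGS matrices. Related gradient sampling and bundle methods obtain their guarantees by restricting or damping the update [4, 5, 6].

It is natural to hope that convexity makes such safeguards unnecessary, as it does in Powell's theorem. Every direction obtained from (2) is a descent direction throughout a ball of radius ϵ, and every step has length at least ϵ. The iterates therefore cannot jam at a kink.

We show that the method can nevertheless fail. Theorem 1 gives a convex function on which the exact method of [1], with its own initial matrix and line search, stays away from ϵ-stationarity forever. On the same function, the choice $B_k=I$ satisfies (3) and is convergent. To our knowledge, no counterexample to this method was known. Prescribing iterates that approach a closed polygon, and fitting a function afterwards, is an idea from the smooth nonconvex examples of Dai [7] and Mascarenhas [13]. The additional difficulties here are convexity and descent on a whole ball.

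Section 2 collects notation and matrix identities. Section 3 states the method and the main theorem. Sections 4 and 5 construct the matrices and the function. Section 6 contains the positive results.

## 2 Preliminaries

We write $u\cdot v$ for the inner product, $\|u\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. The Goldstein ϵ-subdifferential is

$$\partial_\epsilon f(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\epsilon}\partial f(x').$$

It is compact and depends upper semicontinuously on $x$. A point $x$ is ϵ-stationary if $0\in\partial_\epsilon f(x)$.

For a positive semidefinite matrix $N$, put $N[u]=u^TNu$. If $N[s]>0$, put

$$N/s=N-\frac{Nss^TN}{N[s]}.$$

This is a shorted operator in the sense of [2]. For $s\cdot y>0$, the BFGS update is

$$\operatorname{BFGS}(B,s,y)=B/s+\frac{yy^T}{s\cdot y},$$

and it preserves positive definiteness.

**Lemma 1.** *Let $N\succeq0$, $N[s]>0$ and $\Theta,\Phi,\theta>0$. Then*

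*(a) $(N/s)[u]=\min_\lambda N[u+\lambda s]$.*

*(b) $(N+\Theta hh^T)/s=N/s+\Theta^*h^*h^{*T}$, where*

$$h^*=h-\frac{h\cdot s}{N[s]}Ns,\qquad \Theta^*=\frac{\Theta N[s]}{N[s]+\Theta(h\cdot s)^2}.$$

*(c) With $P^*=(\Phi P+\theta y)/(\Phi+\theta)$,*

$$\Phi PP^T+\theta yy^T=(\Phi+\theta)P^*P^{*T}+\frac{\Phi\theta}{\Phi+\theta}(y-P)(y-P)^T.$$

*Proof.* Parts (a) and (c) follow by expansion. For (b), let $u'=u-(u\cdot Ns)s/N[s]$. Then $h\cdot u'=h^*\cdot u$ and

$$(N+\Theta hh^T)[u'+\lambda s]=(N/s)[u]+\lambda^2N[s]+\Theta(h^*\cdot u+\lambda h\cdot s)^2.$$

Minimize over $\lambda$ and use (a). □

## 3 Generalized quasi-Newton method

The method of [1] with the BFGS update is as follows.

**Algorithm 1**

**Step 0.** Choose $\epsilon>0$, $0<c_1<c_2<1$, $x_1\in\mathbb R^n$ and $\xi_1\in\partial f(x_1)$. Set $B_1=I$ and $k=1$.

**Step 1.** Let $v_k$ minimize $\xi^TB_k^{-1}\xi$ over $\partial_\epsilon f(x_k)$. Stop if $v_k=0$. Otherwise set $d_k=-B_k^{-1}v_k/\|B_k^{-1}v_k\|$.

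**Step 2.** Find $\alpha_k\ge\epsilon$ and $\xi_{k+1}\in\partial f(x_k+s_k)$, where $s_k=\alpha_kd_k$, such that

$$f(x_k+s_k)\le f(x_k)+c_1v_k\cdot s_k,\qquad \xi_{k+1}\cdot s_k\ge c_2v_k\cdot s_k. \tag{4}$$

**Step 3.** Set $x_{k+1}=x_k+s_k$, $y_k=\xi_{k+1}-\xi_k$ and $B_{k+1}=\operatorname{BFGS}(B_k,s_k,y_k)$. Increase $k$ and return to Step 1.

The line search of [1] tries $\alpha_k=1$ first and accepts it if (4) holds. The next lemma identifies the output of Step 1.

**Lemma 2.** *Let $v\in\partial_\epsilon f(x_k)$ and $B_ks=-tv$, with $t>0$ and $s\ne0$. Then $v=v_k$ if and only if*

$$\xi\cdot s\le v\cdot s\quad\text{for all }\xi\in\partial_\epsilon f(x_k).$$

*In that case $d_k=s/\|s\|$.*

*Proof.* The subproblem is strictly convex. Its optimality condition is $(\xi-v)\cdot B_k^{-1}v\ge0$ for all feasible $\xi$, and $B_k^{-1}v=-s/t$. □

**Theorem 1.** *Let $0<\epsilon\le1/4$. There are a coercive convex function $f:\mathbb R^{13}\to\mathbb R$ and a point $x_1$ such that, for all $0<c_1\le1/3$ and $c_1<c_2<1$, Algorithm 1 with first trial step 1 has the following properties.*

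*(a) It does not terminate, and $f$ is differentiable at every iterate.*

*(b) The step $\alpha_k=1$ is always accepted, and it minimizes $f$ along the search line.*

*(c) $f(x_k)\ge\min f+1$ for all $k$.*

*(d) $\operatorname{dist}(0,\partial_\epsilon f(x))\ge1$ whenever $x$ is an iterate or an accumulation point of the iterates.*

The proof occupies Sections 4 and 5, and we outline it first. Eight coordinates travel around the edges of a cube, which keeps the steps long. Two further coordinates $(z,w)$ converge to the nonoptimal vertex of $\max\{6z,5z+|w|\}$. The last three are used only to start from the identity matrix.

Two kinds of steps alternate. The first moves $(z,w)$ a tiny distance across a kink, and so adds a very large rank-one term to the matrix. The second moves $(z,w)$ to the opposite kink, halves $z$, and removes an older large term. The large terms determine the directions. We choose their small entries to steer the following steps, and estimate the rest of the matrix crudely.

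## 4 An infinite sequence of BFGS updates

In Sections 4 and 5, the index $k$ counts cycles of two steps. Fix an orthonormal basis

$$e_z,\ e_w,\ a_0,\dots,a_3,\ b_0,\dots,b_3,\ q_1,q_2,q_3$$

of $\mathbb R^{13}$, and set $a_{k+4}=-a_k$ and $b_{k+4}=-b_k$. For a vector $u$, write $u_z=u\cdot e_z$ and $u_w=u\cdot e_w$, and let $u_q$ be its projection onto the span of the $q_l$. The numbers $u\cdot a_j$ and $u\cdot b_j$ are its *$a$-entries* and *$b$-entries*.

Cycle $k$ moves along $a_k$ and then along $b_k$. The outward directions of the cube before these two steps are

$$\mathcal O_k=\{a_j,b_j:k-4\le j\le k-1\},\qquad \mathcal O_k'=(\mathcal O_k\setminus\{a_{k-4}\})\cup\{a_k\}.$$

Put $A=3000/\epsilon$ and

$$\pi_k=(-1)^k,\quad \sigma_k=2^{-k},\quad \eta_k=e^{-k^3},\quad \tau_k=\eta_k^{5/4},\quad \rho_k=\eta_k^{1/5}.$$

Define the reference vectors

$$\begin{aligned}
\bar P_k={}&e_z+\pi_ke_w+\eta_{k-2}^{6/5}a_{k-2}+\eta_{k-1}a_{k-1}+3\tau_ka_k-\tau_{k+1}a_{k+1}\\
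&+2\sigma_{k-2}b_{k-2}-\sigma_{k-1}b_{k-1}+2\sigma_kb_k-(2\sigma_{k+1}+\rho_{k+1})b_{k+1},\\[2pt]
\bar h_k={}&e_z+\tfrac12\eta_{k-3}^{6/5}a_{k-3}+\tfrac12\eta_{k-2}a_{k-2}+\tfrac12\eta_{k-1}a_{k-1}+\tau_ka_k\\
&+\tfrac{17}2\sigma_kb_{k-3}+2\sigma_kb_{k-2}+\sigma_kb_{k-1}-\tfrac12\rho_kb_k,
\end{aligned}$$

and the quadratic form

$$D_k[u]=u_z^2+\|u_q\|^2+\sum_{j=k-4}^{k-1}\big(\eta_j^2(u\cdot a_j)^2+(u\cdot b_j)^2\big).$$

**Definition 1.** A pair $(B,g)$ with $B\succ0$ is *$k$-admissible* if the following conditions hold.

(i) $B=\Phi PP^T+\Theta hh^T+R$, with $\frac12\le\Phi\eta_{k-1}\le2$ and $1\le\Theta\eta_{k-2}\le9$.

(ii) $P_w=\pi_k$ and $\|P_q\|\le A$. The $z$-entry and the $a$-entries of $P$ agree with those of $\bar P_k$ to relative error $e^{-2k^2}$. The $b$-entries agree to absolute error $\eta_k^{1/2}$.

(iii) $h_z=1$, $h_w=0$ and $\|h_q\|\le A$. The $a$- and $b$-entries of $h$ agree with those of $\bar h_k$ to relative error $e^{-k^2}$.

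(iv) $0\preceq R\preceq e^{k^2}D_k$ and $R[a_k]\ge\eta_k^2$. In particular, $Re_w=0$.

(v) For some $\beta_j\in[\frac32\sigma_k,3\sigma_k]$,

$$g=(5+\sigma_k)e_z+\pi_ke_w+\eta_ka_{k-4}+\sum_{j=k-3}^{k-1}\eta_ja_j+\sum_{j=k-4}^{k-1}\beta_jb_j.$$

All asymptotic estimates below refer to $k\to\infty$. They are uniform over admissible pairs, with constants depending only on $A$.

**Lemma 3.** *For all sufficiently large $k$ and every $k$-admissible pair $(B,g)$, there are unit vectors $s,s'$ and vectors $g',g^+,v,v'$ such that, with*

$$B'=\operatorname{BFGS}(B,s,g'-g),\qquad B^+=\operatorname{BFGS}(B',s',g^+-g'),$$

*the following statements hold.*

*(a) $g\cdot s<0=g'\cdot s$ and $g'\cdot s'<0=g^+\cdot s'$. The pair $(B^+,g^+)$ is $(k+1)$-admissible.*

*(b) The steps have the form*

$$\begin{aligned}
s&=(1+O(\tau_k^2))a_k-(1+o(1))\tau_ke_z-(2+o(1))\pi_k\tau_ke_w,\\
s'&=(1+O(\sigma_k^2))b_k-\big(\tfrac12\sigma_k+O(\sigma_k^3)\big)e_z-\big(\tfrac32\sigma_k+O(\sigma_k^3)\big)\pi_ke_w.
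\end{aligned}$$

*(c) $Bs$ is a negative multiple of $v$, and $B's'$ is a negative multiple of $v'$. Moreover,*

$$v_z=v'_z=1,\qquad v_w=v'_w=v\cdot a_k=v'\cdot b_k=0,\qquad \|v_q\|,\|v'_q\|\le2A.$$

*(d) $g'_z=6+\sigma_k$, $g'_w=0$ and $\|g'_q\|=O(\sigma_k)$. The entries of $g,v$ along $\mathcal O_k$, and those of $g',v'$ along $\mathcal O'_k$, are nonnegative and $O(\sigma_k)$.*

*Proof.* Write $\eta=\eta_k$, and let $\tilde O(t)$ denote a quantity bounded in absolute value by $e^{Ck^2}t$. For fixed $j$, both $\eta_{k+j}/\eta$ and its reciprocal are $\tilde O(1)$. For fixed $\gamma>0$, a quantity $\tilde O(\eta^\gamma)$ is $o(e^{-3k^2})$.

Let $E(t)$ denote a vector whose $w$-entry is zero, whose $a$-entries are $\tilde O(t\eta)$, and whose other entries are $\tilde O(t)$. Thus $h=E(1)$. By (iv) and the Cauchy–Schwarz inequality,

$$R[u]=\tilde O(t^2)\quad\Longrightarrow\quad Ru=E(t). \tag{5}$$

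*The first direction.* Put $h_a=h\cdot a_k$ and

$$\tau=\frac{\Theta h_a^2+R[a_k]}{\Theta h_a+a_k\cdot Re_z},\qquad p=a_k-\tau e_z+\omega e_w,\qquad s=\frac p{\|p\|},$$

where $\omega$ is determined by $P\cdot p=0$. Since $R[a_k]=\tilde O(\eta^2)$ and $a_k\cdot Re_z=\tilde O(\eta)$, we have

$$\tau=h_a(1+\tilde O(\eta^{1/2})),\qquad \pi_k\omega=\tau P_z-P\cdot a_k=-(2+o(1))\tau_k.$$

This proves the first line of (b).

The vector $Bp=\Theta(h\cdot p)h+Rp$ has zero $w$-entry. Its $a_k$-entry is zero by the choice of $\tau$. Furthermore, $Rp=E(\eta)$ by (5), and

$$r:=a_k\cdot Rp=R[a_k]+\tilde O(\eta^{9/4})\ge\tfrac12\eta^2.$$

Hence $\Theta(h\cdot p)=-r/h_a$ and $Bp=-(r/h_a)\big(h-(h_a/r)Rp\big)$. Normalizing the $z$-entry gives

$$Bp=-tv,\qquad v_z=1,\qquad v=h+E(\eta^{1/4}),\qquad 0<t=\tilde O(\eta^{3/4}).$$

The seven entries of $\bar h_k$ along $\mathcal O_k\setminus\{a_{k-4}\}$ are positive. The $a$-entries among them are at least $\frac12\eta^{6/5}$, and the $b$-entries are at least $\frac12\eta^{1/5}$. They dominate the respective errors $\tilde O(\eta^{5/4})$ and $\tilde O(\eta^{1/4})$. This proves all assertions about $v$.

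Since $B[p]=t\tau$ and $P\cdot p=0$, we have $B/s=\Phi PP^T+N$, where

$$N=(\Theta hh^T+R)/p=\Theta hh^T+R-(t/\tau)vv^T.$$

In particular, $Ne_w=0$, and for bounded $u$,

$$Nu=\Theta(h\cdot u)h+E(\eta^{-1/2}). \tag{6}$$

*The first update.* Set $g'_z=6+\sigma_k$, $g'_w=0$ and $g'\cdot a_k=(6+\sigma_k)\tau$. Then $g'\cdot s=0$, while $-g\cdot p=\eta+O(\tau)$. With $y=g'-g$, the number

$$\theta=\frac1{s\cdot y}=\frac{1+O(\eta^{1/4})}{\eta}$$

is already determined, and $\Phi/\theta=e^{-3k^2+O(k)}$.

Choose the remaining ten entries of $g'$ so that the corresponding entries of

$$P'=\frac{\theta y-\Phi P}{\theta+\Phi}$$

equal those of $\bar P_{k+1}$. Since $y_z=1$, $y_w=-\pi_k$ and $y\cdot a_k=\eta+O(\tau)$, we also have $P'_w=\pi_{k+1}$. The $z$- and $a_k$-entries of $P'$ agree with those of $\bar P_{k+1}$ to relative error $e^{-3k^2+O(k)}$.

From $y=P'+(\Phi/\theta)(P+P')$ and (v), we obtain $\|g'_q\|=o(\sigma_k)$ and

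$$\begin{aligned}
g'\cdot a_j&=(1+o(1))\eta_j &&(k-3\le j\le k-1),\\
\tfrac13\sigma_k\le g'\cdot b_j&\le8\sigma_k &&(k-4\le j\le k-1).
\end{aligned} \tag{7}$$

For the second line, note that these four entries of $\bar P_{k+1}$ lie in $[-\sigma_k,4\sigma_k]$. This proves the assertions about $g'$ in (d).

Apply Lemma 1(c) with $-P$ in place of $P$. It gives

$$B'=\Phi'P'P'^T+\Theta'h'h'^T+N,$$

where

$$\Phi'=\Phi+\theta,\qquad \Theta'=(4+o(1))\Phi,\qquad h'=\frac{P+P'}{P_z+P'_z}.$$

Here $h'_w=0$ and $\|h'_q\|\le(\frac12+o(1))A$. Adding the formulas for $\bar P_k$ and $\bar P_{k+1}$ shows that

$$\text{the }a\text{- and }b\text{-entries of }h'\text{ agree with those of }\bar h_{k+1}\text{ to relative error }O(e^{-2k^2}). \tag{8}$$

The leading terms cancel only in the $b_{k+1}$-entry. There the absolute error $\eta^{1/2}$ allowed in (ii) is negligible compared with $\rho_{k+1}$.

*The second direction.* Put $h'_b=h'\cdot b_k$ and

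$$\sigma=\frac{\Theta'(h'_b)^2+N[b_k]}{\Theta'h'_b+b_k\cdot Ne_z},\qquad p'=b_k-\sigma e_z+\omega'e_w,\qquad s'=\frac{p'}{\|p'\|},$$

where $\omega'$ is determined by $P'\cdot p'=0$. The $w$- and $b_k$-entries of $B'p'$ then vanish. By (6), both terms involving $N$ in the formula for $\sigma$ are $\tilde O(\eta^{-4/5})$. Hence $\sigma=h'_b(1+\tilde O(\eta^{1/5}))$, and

$$\sigma=\tfrac12\sigma_k(1+O(e^{-2k^2})),\qquad \pi_{k+1}\omega'=\sigma P'_z+\sigma_k=\tfrac32\sigma_k(1+O(e^{-2k^2})).$$

This proves the second line of (b).

Let $t_0=-\Theta h\cdot p'=(1+o(1))\Theta\sigma$. By (6),

$$Np'=-t_0\tilde h,\qquad \tilde h=h+E(\eta^{1/2}),\qquad N[p']=(1+o(1))t_0\sigma.$$

The $a$- and $b$-entries of $\tilde h$ are $1+o(1)$ times those of $\bar h_k$. We can write

$$B'p'=-t_0(\tilde h+\lambda h'),\qquad \lambda=-\Theta'(h'\cdot p')/t_0.$$

Since the $b_k$-entry vanishes,

$$\lambda=-(\tilde h\cdot b_k)/h'_b=(1+o(1))\rho_k/\sigma_k>0.$$

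Let $v'$ be $\tilde h+\lambda h'$ divided by its $z$-entry, which is $1+o(1)$. Both $\tilde h$ and $h'$ are positive along $a_k,a_{k-1},a_{k-2},b_{k-1},b_{k-2}$. Along $a_{k-3}$ and $b_{k-3}$, the positive entries of $\tilde h$ have orders $\eta_{k-3}^{6/5}$ and $\sigma_k$. They dominate the entries of $h'$, which have orders $\tau_{k+1}$ and $\rho_{k+1}$. This completes (c) and (d).

*The second update.* Lemma 1(b) gives

$$B'/s'=\Phi'P'P'^T+\frac{\Theta'}{1+\lambda\mu}(h'-\mu\tilde h)(h'-\mu\tilde h)^T+N/p',$$

where

$$\mu=\frac{\lambda t_0^2}{\Theta'N[p']}=(1+o(1))\frac{\lambda\Theta}{\Theta'}.$$

We have $\Theta/\Theta'=e^{-3k^2+O(k)}$ and $\rho_k/\rho_{k+1}=e^{3k^2/5+O(k)}$. Therefore $0<\mu\le e^{-2k^2}\rho_{k+1}$.

By inspection, every $a$- or $b$-entry of $\bar h_k$ is at most $C/\rho_{k+1}$ times the corresponding entry of $\bar h_{k+1}$, in absolute value. Together with (8), this shows that the middle term equals $\Theta^+h^+h^{+T}$, where $\Theta^+=(4+o(1))\Phi$ and $h^+$ satisfies (iii) at level $k+1$.

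Define $g^+$ by formula (v) at level $k+1$. Take $\beta_j=2\sigma_{k+1}$ for $j<k$, and determine $\beta_k$ from $g^+\cdot p'=0$. This gives

$$\beta_k=(5+\sigma_{k+1})\sigma-\pi_{k+1}\omega'=(2+o(1))\sigma_{k+1},$$

so (v) holds. By (7), $3\sigma_k\le-g'\cdot p'\le12\sigma_k$. Thus, for $y'=g^+-g'$, the number $\theta'=1/(s'\cdot y')$ lies in $[2,2^k]$.

Put $d=y'-P'$. Then $d_w=0$, and (7) gives

$$dd^T\preceq CD_{k+1},\qquad |d\cdot a_{k+1}|=(1+o(1))\eta_{k-3}. \tag{9}$$

By Lemma 1(c), $B^+=\Phi^+P^+P^{+T}+\Theta^+h^+h^{+T}+R^+$, where

$$\Phi^+=\Phi'+\theta'=\frac{1+o(1)}{\eta},\qquad P^+=P'+\frac{\theta'}{\Phi^+}d=P'+E(\eta),$$

$$R^+=N/p'+\frac{\Phi'\theta'}{\Phi^+}dd^T.$$

Conditions (i) and (ii) at level $k+1$ follow. The lower bounds in (iv) follow from $N/p'\succeq0$ and (9).

It remains to bound $R^+$ from above. By Lemma 1(a),

$$(N/p')[u]=\min_{\lambda_1,\lambda_2}(\Theta hh^T+R)[u+\lambda_1p+\lambda_2p'].$$

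Take $u_1=u-(u\cdot a_k)p$. Its $a_k$-entry is zero and $\tau\le\eta$, so $D_k[u_1]\le2D_{k+1}[u]$. Next take

$$u_2=u_1-\frac{h\cdot u_1}{h\cdot p'}\,p',$$

so that $h\cdot u_2=0$. We have $(h\cdot u_1)^2\le CD_k[u_1]$, $|h\cdot p'|\ge\sigma_k/3$ and $D_k[p']\le2$. Consequently,

$$(N/p')[u]\le R[u_2]\le C4^ke^{k^2}D_{k+1}[u].$$

With (9), this gives $R^+\preceq C4^ke^{k^2}D_{k+1}$. Since $4<e^2$, the right side is at most $e^{(k+1)^2}D_{k+1}$ for large $k$. □

## 5 Construction of the objective function

Throughout this section, $K$ is a sufficiently large integer depending on ϵ.

### 5.1 The first admissible pair

Let $g_K$ be given by (v) at level $K$, with all $\beta_j=2\sigma_K$. Put

$$y^1=\frac A{\eta_{K-1}}(\bar P_K+Aq_1),\qquad y^2=\frac A{\eta_{K-2}}(\bar h_K+Aq_2),\qquad y^3=A^2q_3+\eta_{K-4}a_K.$$

The numbers $S_l=q_l\cdot y^l$ are $S_1=A^2/\eta_{K-1}$, $S_2=A^2/\eta_{K-2}$ and $S_3=A^2$. For $\nu>0$, define $B^0=\nu I$ and $B^l=\operatorname{BFGS}(B^{l-1},q_l,y^l)$.

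**Lemma 4.** *We have $B^{l-1}q_l=\nu q_l$ for $l=1,2,3$. If $\nu\in(0,1]$ is small enough, then $(B^3,g_K)$ is $K$-admissible.*

*Proof.* The first assertion holds because $y^j\cdot q_l=0$ for $j\ne l$. It follows that

$$B^3=\nu\Big(I-\sum_lq_lq_l^T\Big)+\sum_l\frac{y^ly^{lT}}{S_l}.$$

The last sum satisfies (i)–(iv) with

$$P=\bar P_K+Aq_1,\quad h=\bar h_K+Aq_2,\quad \Phi=\eta_{K-1}^{-1},\quad \Theta=\eta_{K-2}^{-1},\quad R=A^{-2}y^3y^{3T},$$

and in fact $R\preceq\frac12e^{K^2}D_K$.

Merge $\nu e_we_w^T$ with $\Phi PP^T$ by Lemma 1(c), using $y=\pi_Ke_w$. This preserves $P_w$, does not increase $\|P_q\|$, and changes $P$ and $\Phi$ by $O(\nu)$. All remaining terms involving $\nu$ are positive semidefinite, are $O(\nu)$, and annihilate $e_w$. Since $D_K$ is positive definite on $e_w^\perp$, they can be absorbed into $R$ for small $\nu$. □

### 5.2 A convex function along the orbit

Fix such a $\nu$ and apply Lemma 3 for $k=K,K+1,\dots$. We obtain vectors $s_k,s'_k,g_k,g'_k,v_k,v'_k$. Define points by

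$$X'_k=X_k+s_k,\qquad X_{k+1}=X'_k+s'_k.$$

We call them the *main points*. The errors in Lemma 3(b) have geometric tails. Hence $X_K$ can be chosen so that all main points have zero $q$-part and, for $X\in\{X_k,X'_k\}$,

$$(X_z,X_w)=(\sigma_k,\pi_k\sigma_k)+O(\sigma_k^3),\qquad X\cdot e=\tfrac12+O(\sigma_k^2). \tag{10}$$

Here $e$ is any outward direction at $X$, that is, $e\in\mathcal O_k$ for $X_k$ and $e\in\mathcal O'_k$ for $X'_k$.

To $X_k$ we attach $(g,s,v)=(g_k,s_k,v_k)$, and to $X'_k$ we attach $(g'_k,s'_k,v'_k)$. Define

$$\ell_{X_k}(x)=(5+\sigma_k)x_z+\pi_kx_w-\tfrac12\sigma_k^2+\kappa_k,\qquad \ell_{X'_k}(x)=(6+\sigma_k)x_z-\tfrac12\sigma_k^2,$$

where $\kappa_k$ makes the two functions agree at $(X_k+X'_k)/2$. By (10), $\kappa_k=O(\sigma_k^3)$.

Let $\mathcal E=\{a_0,\dots,a_3,b_0,\dots,b_3\}$. For a main point $X$ with attached vector $g$, put

$$\varphi_X(x)=\ell_X(x)+g_q\cdot x_q+\sum_{e\in\mathcal E}\Big[\big((g\cdot e)(x\cdot e)\big)_+-(g\cdot e)(X\cdot e)\Big].$$

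These functions are convex and uniformly Lipschitz. By Lemma 3(d), $\varphi_X$ is affine near $X$, with gradient $g$ and value $\ell_X(X)$ at $X$. Finally, set

$$\begin{aligned}
F(x)={}&\max\Big\{\sup_X\varphi_X(x),\ x_z,\ \sqrt{x_z^2+x_w^2}-2\Big\}\\
&+\sum_{e\in\mathcal E}\Big(|x\cdot e|-\frac12-\frac\epsilon4\Big)_+^2+\frac{8A}\epsilon\|x_q\|^2.
\end{aligned} \tag{11}$$

This function is finite, convex and coercive, and $F(-e_z)=-1$.

**Lemma 5.** *Let $X$ be a main point with attached vectors $g,s,v$. Then $v\cdot s=s_z<0$, and*

*(a) $F$ is differentiable at $X$, $\nabla F(X)=g$, $F(X)>0$, and $F(X+s)\le F(X)+s_z$.*

*(b) If $\|x-X\|<1/3$ and $\xi\in\partial F(x)$, then $\xi\cdot s\le s_z$ and $\xi_z\ge1$.*

*(c) $v\in\partial_\epsilon F(X)$.*

*Proof.* The identity $v\cdot s=s_z$ follows from Lemma 3(b) and (c).

(a) Let $X$ belong to cycle $k$. By (10),

$$\varphi_X(X)=6\sigma_k+\tfrac12\sigma_k^2+O(\sigma_k^3). \tag{12}$$

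Let $Y$ belong to a cycle $j\ne k$, and put $\bar\sigma=\max\{\sigma_j,\sigma_k\}$. Each bracket in $\varphi_Y(X)$ is at most $C\sigma_j\big||X\cdot e|-|Y\cdot e|\big|=O(\bar\sigma^3)$. Thus

$$\varphi_Y(X)\le6\sigma_k+\sigma_j\sigma_k-\tfrac12\sigma_j^2+O(\bar\sigma^3).$$

Since $\frac12(\sigma_j-\sigma_k)^2\ge\bar\sigma^2/8$, we get $\varphi_Y(X)\le\varphi_X(X)-\sigma_k^2/16$.

Now let $Y$ be the other point of cycle $k$. Seven brackets in $\varphi_Y(X)$ vanish, and the eighth is nonpositive. The difference $\ell_{X'_k}-\ell_{X_k}$ vanishes at the midpoint of the step $s_k$ and increases along that step by $(1+o(1))\tau_k$. Hence again $\varphi_Y(X)<\varphi_X(X)$.

The last two entries of the maximum in (11) are also smaller than $\varphi_X(X)$. By the uniform Lipschitz bound, $F=\varphi_X+(8A/\epsilon)\|x_q\|^2$ near $X$. This proves the first three assertions.

Along $s_k$, the change of $F$ is the average of the changes of $\ell_{X_k}$ and $\ell_{X'_k}$, namely $-(\frac{13}2+o(1))\tau_k$. Along $s'_k$, it is $-(3+o(1))\sigma_k$ by (12). Each change is smaller than the $z$-entry of its step.

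(b) In this ball, the third entry of the maximum is smaller than the second. Consider a short move from $x$ to $x+ts$, with $t>0$. Exactly one coordinate $x\cdot e$, $e\in\mathcal E$, changes, and its absolute value decreases. So none of the brackets or squared terms increases.

Since $|s_w|\le4|s_z|$, each $\ell_Y$ changes by at most $t(5s_z+|s_w|)\le ts_z$. Therefore $F(x+ts)\le F(x)+ts_z$. Similarly, $F(x-te_z)\le F(x)-t$ for small $t>0$. The subgradient inequality gives both claims.

(c) Define $\bar x$ by $\bar x_z=-\epsilon/2$, $\bar x_w=0$ and $\bar x_q=\epsilon v_q/(16A)$. For the seven outward directions $e$ orthogonal to $s$, put

$$\bar x\cdot e=\tfrac12+\tfrac\epsilon4+\tfrac12v\cdot e.$$

Leave the remaining coordinate equal to that of $X$. Then

$$\|\bar x-X\|^2\le\big(\tfrac14+\tfrac7{16}+\tfrac1{64}\big)\epsilon^2+O(\sigma_K)<\epsilon^2.$$

Every $\varphi_Y(\bar x)$ is at most $-5\epsilon/2+O(\sigma_K)$. Hence the maximum in (11) equals $x_z$ near $\bar x$. Differentiating and using Lemma 3(c) and (d) gives $\nabla F(\bar x)=v$. □

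### 5.3 Proof of Theorem 1

It remains to realize the three updates of Section 5.1 as actual iterations. Put $X^3=X_K$ and $g^3=g_K$. For $l=3,2,1$, put

$$X^{l-1}=X^l-q_l,\qquad g^{l-1}=g^l-y^l.$$

Let $\Pi_l=I-q_lq_l^T$. For large $K$,

$$g^l\cdot q_l=0,\qquad g^{l-1}\cdot q_l=-S_l,\qquad \|\Pi_lg^{l-1}\|\le\frac{3S_l}A,\qquad S_1>8S_2>64S_3.$$

Define the convex functions

$$U_l(x)=\frac{S_l}2+g^{l-1}\cdot(x-X^{l-1})+\frac{3S_l}{A\epsilon}\|\Pi_l(x-X^{l-1})\|^2,$$

and let $f_0=\max\{F,U_1,U_2,U_3\}$. This function is convex and coercive.

The ball $\|x\|\le3$ contains the balls of radius $1/3$ about all points constructed. Since $A=3000/\epsilon$, on this ball we have $|F|<S_3/8$ and

$$\Big|U_l(x)+S_l\big(x\cdot q_l+\tfrac12\big)\Big|\le\frac{3S_l}A\Big(6+\frac{36}\epsilon\Big)\le\frac{S_l}{24}.$$

Thus $S_l/8\le U_l\le S_l$ where $|x\cdot q_l+1|\le1/3$, and $U_l\le-S_l/8$ where $x\cdot q_l\ge-1/3$. It follows that $f_0=U_l$ within distance $1/3$ of $X^{l-1}$, and $f_0=F$ within distance $1/3$ of every main point. Also, $f_0(-e_z)=-1$.

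Run Algorithm 1 on $f_0$ from $X^0$, for the moment with the initial matrix $\nu I$.

Within distance $1/3$ of $X^{l-1}$, all gradients have $q_l$-entry $-S_l$. The gradient equals $-S_lq_l$ at the point

$$X^{l-1}-\frac{A\epsilon}{6S_l}\Pi_lg^{l-1},$$

which is within distance $\epsilon/2$ of $X^{l-1}$. By Lemmas 2 and 4, Step 1 returns the vector $-S_lq_l$ and the direction $q_l$. The unit step reduces $f_0$ from $S_l/2$ to at most $S_l/8$, and $g^l\cdot q_l=0$. So it is an exact line minimizer and satisfies (4) for $c_1\le1/3$. Its secant vector is $y^l$.

After three iterations, the method is therefore at $X_K$ with the matrix $B^3$. At each main point, Lemmas 2, 3(c) and 5 show that Step 1 returns the attached vector $v$ and the direction $s$. By Lemmas 3(a) and 5(a), the unit step is an exact line minimizer and satisfies (4). The resulting update is the one in Lemma 3. By induction, the method visits all main points in order and never stops.

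All iterates have positive value, while $\min f_0\le-1$. The ϵ-ball about a main point or an accumulation point lies within the open $1/3$-ball about some main point. By Lemma 5(b), every vector in the corresponding ϵ-subdifferential has $z$-entry at least 1. At the three initial points, every such vector has norm at least $S_3>1$.

Finally, let $f=f_0/\nu$. Dividing the function and the initial matrix by $\nu$ divides all subgradients and matrices by $\nu$ and leaves the iterates unchanged. The initial matrix becomes $I$. Since $\nu\le1$, assertions (a)–(d) hold for $f$. □

## 6 Global convergence

In the counterexample, the ratio $\|y_k\|^2/(s_k\cdot y_k)$ is unbounded. We now describe two situations in which it is bounded without any restriction on $B_k$.

Throughout this section, $k$ again counts iterations, $f$ is convex, and $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded. Let $L>0$ bound the norms of the subgradients on $\mathcal L$, and put $\Delta=f(x_1)-\min f$ and $\delta_k=-v_k\cdot s_k$. By Lemma 2 and (4),

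$$s_k\cdot(\xi_{k+1}-\zeta)\ge(1-c_2)\delta_k>0\quad\text{for all }\zeta\in\partial_\epsilon f(x_k). \tag{13}$$

The following lemma is Powell's trace and determinant argument [14].

**Lemma 6.** *Suppose that Step 3 uses $y_k=\xi_{k+1}-\zeta_k$ with $\zeta_k\in\partial_\epsilon f(x_k)$, and that $\|y_k\|^2\le\Lambda\,s_k\cdot y_k$ for all $k$. If $N\ge n\log(e+\Lambda)$ iterations are completed, then*

$$\min_{k\le N}\|v_k\|^2\le\frac{4(1+\Lambda)\Delta}{c_1(1-c_2)N}. \tag{14}$$

*Proof.* Write $B_ks_k=-t_kv_k$ and $T=n+\Lambda N$. Taking traces in the update gives

$$\operatorname{tr}B_{N+1}+\sum_{k\le N}t_k\|v_k\|^2/\delta_k\le T.$$

By (13),

$$\frac{\det B_{k+1}}{\det B_k}=\frac{s_k\cdot y_k}{t_k\delta_k}\ge\frac{1-c_2}{t_k}.$$

Two applications of the arithmetic–geometric mean inequality yield

$$\prod_{k\le N}\frac{(1-c_2)\|v_k\|^2}{\delta_k}\le(T/N)^N(T/n)^n.$$

Now $\sum_k\delta_k\le\Delta/c_1$, $T/N\le1+\Lambda$ and $(T/n)^{n/N}\le e^{1+1/e}<4$. Taking $N$-th roots proves (14). □

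**Theorem 2.** *If $f$ is also polyhedral and is differentiable at all iterates, then Algorithm 1 terminates after finitely many iterations.*

*Proof.* Write $f$ as a maximum of finitely many affine functions. Each set $G_k=\partial_\epsilon f(x_k)$ is the convex hull of some of their gradients, so only finitely many such sets occur. The vector $\xi_{k+1}$ is one of these gradients, and $\xi_{k+1}\notin G_k$ by (13). Hence $\operatorname{dist}(\xi_{k+1},G_k)\ge\gamma$ for some $\gamma>0$ independent of $k$.

Choose a unit vector $u$ with $\xi\cdot u\le\xi_{k+1}\cdot u-\gamma$ for all $\xi\in G_k$. Convexity gives

$$f(x_{k+1})+\xi_{k+1}\cdot(\epsilon u-s_k)\le f(x_k+\epsilon u)\le f(x_k)+\epsilon(\xi_{k+1}\cdot u-\gamma).$$

Therefore

$$\epsilon\gamma\le f(x_k)-f(x_{k+1})+\xi_{k+1}\cdot s_k\le s_k\cdot y_k,$$

and Lemma 6 applies with $\Lambda=4L^2/(\epsilon\gamma)$. An infinite run would have $\inf_k\|v_k\|=0$. This is impossible, because the finitely many compact sets $G_k$ would all exclude the origin. □

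For general convex functions, it suffices to select the old subgradient so that the added rank-one term is as small as possible. The proof uses a proximal point. Powell's argument was applied to proximal methods in a related way in [3].

**Theorem 3.** *In Step 3, take $y_k=\xi_{k+1}-\zeta_k$, where*

$$\zeta_k\in\arg\min_{\zeta\in\partial_\epsilon f(x_k)}\frac{\|\xi_{k+1}-\zeta\|^2}{s_k\cdot(\xi_{k+1}-\zeta)}. \tag{15}$$

*Then, for every convex $f$ with $\mathcal L$ bounded, the conclusion of Lemma 6 holds with $\Lambda=2L/\epsilon$. In particular, the method either terminates or has an ϵ-stationary accumulation point.*

*Proof.* The minimum in (15) exists by (13). Let $p$ minimize

$$f(x_k+p)-\xi_{k+1}\cdot p+\tfrac\Lambda2\|p\|^2.$$

Then $\zeta=\xi_{k+1}-\Lambda p$ belongs to $\partial f(x_k+p)$. Monotonicity of $\partial f$ between $x_k+p$ and $x_k$ gives $\Lambda\|p\|\le\|\xi_{k+1}-\xi_k\|\le2L$. Thus $\|p\|\le\epsilon$, and $\zeta$ is feasible in (15).

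Monotonicity between $x_{k+1}$ and $x_k+p$ gives $p\cdot s_k\ge\|p\|^2$. So the ratio in (15) at $\zeta$ is at most $\Lambda$, and Lemma 6 applies. The last assertion follows from the compactness of $\mathcal L$ and the upper semicontinuity of $\partial_\epsilon f$. □

## 7 Conclusion

Powell's theorem does not extend to the generalized quasi-Newton method with ordinary secant vectors. Convexity, exact knowledge of the Goldstein subdifferential and exact line searches together do not guarantee convergence. Some assumption such as (3), or some change to the update, is necessary. For convex functions with a bounded level set, the secant rule (15) is a sufficient change, although like Step 1 it uses the exact ϵ-subdifferential.

The function in Theorem 1 is built from infinitely many pieces, and its starting point is specially chosen. We do not claim that dimension 13 is the smallest possible. We also leave open whether the failure can occur for a semialgebraic convex function, or from a set of starting points of positive measure.
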